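# A SHORT PROOF OF THE SECOND-ORDER SUFFICIENT CONDITION FOR A CLASS OF BILINEAR SYSTEMS IN INFINITE-DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bilinear evolution system in a Gelfand triple with compact embeddings, a quadratic tracking cost with an $L^2$ control penalty, and a bounded convex set of controls. El Mezegueldy proved, under regularity and extension assumptions, that a stationary control whose Hessian is positive on the nonzero critical directions satisfies a quadratic growth condition in $L^2$. We give a short proof based on one energy estimate, an exact identity for the cost, and one weak limit. It uses no implicit function theorem, no continuity of the Hessian with respect to the control, and no abstract optimality theorem. The hypotheses are also weaker: extra regularity of the state and adjoint state is needed only at the reference control, and only two of the three assumed extensions of the bilinear operator are used. The omitted extension fails for the reaction–diffusion system that illustrates the original theorem, and our version covers that system.

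**Keywords.** Bilinear control; Quadratic growth; Second-order conditions; Two-norm discrepancy.

**2020 Mathematics Subject Classification.** 49K27, 49K20, 35Q93.

## 1. Introduction

A control that sets a reaction rate or a transfer coefficient multiplies the state, and the resulting system is bilinear [8]. The state then depends nonlinearly on the control, so even a quadratic cost gives a problem that is in general nonconvex. Second-order conditions are the usual means of showing that a stationary control is a local minimizer.

We adopt the setting of El Mezegueldy [6]. Let $V\hookrightarrow Y\hookrightarrow V^*$ be a Gelfand triple of real separable Hilbert spaces with dense and compact embeddings, and let $U$ be a Banach space continuously embedded in a Hilbert space $H$. The state $y_u$ solves

$$\dot y=Ay+B(u,y)+f\quad\text{on }(0,T),\qquad y(0)=y_0. \tag{1.1}$$

Here $A:V\to V^*$ is linear and bounded with $-A$ coercive in the sense of (2.1), $B:U\times Y\to Y$ is bilinear and bounded, $f\in L^2(0,T;V^*)$, and $y_0\in Y$. Given $y_d\in Y$, $a,b\ge0$ and $r>0$, one minimizes

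$$J(u)=\frac a2\|y_u(T)-y_d\|_Y^2+\frac b2\int_0^T\|y_u-y_d\|_Y^2\,dt+\frac r2\int_0^T\|u\|_H^2\,dt \tag{1.2}$$

over a bounded convex set $U_{\rm ad}\subset L^\infty(0,T;U)$.

The main theorem of [6] is its Theorem 5.3. It assumes that all states and adjoint states are bounded in a smaller space $X\subset Y$, and that $B$ extends continuously to maps $H\times X\to Y$, $H\times Y\to X^*$ and $H\times Y\to V^*$. It concludes that a stationary control $\bar u$ with $J''(\bar u)(v,v)>0$ for all nonzero critical directions satisfies a quadratic growth condition in $L^2(0,T;H)$. The difficulty is the two-norm discrepancy: $J$ is differentiable for $U$-valued controls, while growth is measured in the norm of $H$.

The proof in [6] obtains two derivatives of $u\mapsto y_u$ from the implicit function theorem. It then establishes Lipschitz estimates in the weaker norm for the state, the adjoint state, the linearized state, $J'$ and $J''$. These yield the hypotheses of an abstract theorem of Casas and Tröltzsch [4], which gives the result.

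The contribution of this paper is a direct proof, stated as Theorem 4.2. We write $J(u)-J(\bar u)$ exactly in terms of $u-\bar u$ and $y_u-y_{\bar u}$, rescale, and pass to the limit. The difference quotients of the state solve the linearized equation up to one extra source term. The key observation is that this term need not be small in norm. It tends weakly to zero, which suffices because the solution operator is compact. Thus a single adjoint state and a single Hessian appear. We need $X$-regularity only at $\bar u$, and we do not need the extension $H\times Y\to V^*$. The same limit gives the second-order necessary condition of [6, Theorem 5.2].

Two ingredients come from earlier work. The exact identity of Lemma 3.1 adapts one of Aronna, Bonnans and Kröner [1, Proposition 3.1], who treat scalar controls entering the cost linearly and then estimate a cubic remainder. The final argument by normalization and contradiction is classical [3, 4]. Christof and Wachsmuth [5, Assumption 4.1 and Theorem 4.4] showed that it can be run from an expansion at the reference point along weakly convergent directions. They assume such an expansion; here we prove one directly, despite the two norms.

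Among related results, Aronna and Tröltzsch [2] apply [4] to a Fokker–Planck equation. El Mezegueldy and Dardour [7] treat sparse scalar controls, where $U=H$, using smoothness of the control-to-state map. Vexler [12] obtains sufficient conditions for a semilinear elliptic problem without any control-to-state map. None of these results is used in our proofs.

Section 2 contains the energy estimate, and Section 3 the expansion of the cost. The optimality conditions follow in Section 4. Section 5 treats the reaction–diffusion system of [6], and Section 6 concludes.

## 2. Well-posedness and the Linear Equation

We write $\langle\cdot,\cdot\rangle$ for the scalar product of $Y$ and $\langle\cdot,\cdot\rangle_*$ for the pairing of $V^*$ with $V$. The hypotheses on $A$ and $B$ provide $\alpha>0$ and $\lambda,C_B\ge0$ such that

$$\langle-Ay,y\rangle_*\ge\alpha\|y\|_V^2-\lambda\|y\|_Y^2,\qquad \|B(u,y)\|_Y\le C_B\|u\|_U\|y\|_Y. \tag{2.1}$$

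The control spaces are $U_\infty=L^\infty(0,T;U)$ and $U_2=L^2(0,T;H)$, with norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$. We also set

$$\mathcal Y=L^2(0,T;Y),\qquad \mathcal C=C([0,T];Y),\qquad W(0,T)=\{y\in L^2(0,T;V):\dot y\in L^2(0,T;V^*)\}.$$

We use three textbook facts.

- **(F1)** Let $\mathcal A(t):V\to V^*$ be weakly measurable in $t$, uniformly bounded, and coercive as in (2.1) with constants independent of $t$. For $g\in L^2(0,T;V^*)$ and $z_0\in Y$, the problem $\dot z=\mathcal A(t)z+g$, $z(0)=z_0$, has a unique solution in $W(0,T)$, which depends continuously on $(g,z_0)$ [10, Chapter III, Theorem 1.2].
- **(F2)** $W(0,T)$ embeds continuously in $\mathcal C$. For $z,\phi\in W(0,T)$, the function $\langle z,\phi\rangle$ is absolutely continuous, with derivative $\langle\dot z,\phi\rangle_*+\langle\dot\phi,z\rangle_*$ [11, Section 3.4].
- **(F3)** $W(0,T)$ embeds compactly in $\mathcal Y$ (Aubin–Lions lemma, [9, p. 58]).

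For $u\in U_\infty$, fact (F1) applies to $A+B(u(t),\cdot)$. It defines the state $y_u$, and also a bounded linear operator $R_u:\mathcal Y\to W(0,T)$, where $z=R_ug$ solves

$$\dot z=Az+B(u,z)+g,\qquad z(0)=0.$$

The following standard lemma contains the only energy estimate we need.

**Lemma 2.1.** *Let $\|u\|_\infty\le M$.*

1. *We have $\|R_ug\|_{\mathcal C}\le C_M\|g\|_{\mathcal Y}$ for all $g\in\mathcal Y$, with $C_M$ independent of $u$.*
2. *If $g_n\rightharpoonup g$ in $\mathcal Y$, then $R_ug_n\to R_ug$ in $\mathcal C$.*

*Proof.* Let $z=R_ug$ and $\kappa=\lambda+C_BM$. Testing the equation with $z$ gives $\frac12\frac{d}{dt}\|z\|_Y^2\le\kappa\|z\|_Y^2+\|g\|_Y\|z\|_Y$. By Grönwall's inequality,

$$\|z\|_{\mathcal C}^2\le2e^{2\kappa T}\|g\|_{\mathcal Y}\|z\|_{\mathcal Y}. \tag{2.2}$$

Since $\|z\|_{\mathcal Y}\le\sqrt T\|z\|_{\mathcal C}$, this proves (1). In (2), $R_u(g_n-g)$ tends to zero weakly in $W(0,T)$, hence strongly in $\mathcal Y$ by (F3), hence in $\mathcal C$ by (2.2). □

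## 3. Expansion of the Cost Functional

Fix $\bar u\in U_{\rm ad}$ and put $\bar y=y_{\bar u}$. Let $B_U^*(u,\cdot)$ be the adjoint of $B(u,\cdot)$ in $Y$. By (F1) and time reversal, there is a unique adjoint state $\bar\phi\in W(0,T)$ with

$$-\dot{\bar\phi}=A^*\bar\phi+B_U^*(\bar u,\bar\phi)+b(\bar y-y_d),\qquad\bar\phi(T)=a(\bar y(T)-y_d). \tag{3.1}$$

**Assumption 3.1.** There is a Banach space $X$, densely and continuously embedded in $Y$, such that:

1. $\bar y,\bar\phi\in L^\infty(0,T;X)$;
2. $B$ has bounded bilinear extensions $H\times X\to Y$ and $H\times Y\to X^*$, where $Y$ is embedded in $X^*$ through its scalar product.

**Remark 3.1.** The hypotheses of [6, Theorems 5.2 and 5.3] require (1) for every control, and (2) together with a third extension. They therefore imply Assumption 3.1.

Assumption 3.1 is in force for the rest of this section. It makes $v\mapsto B(v,\bar y)$ a bounded linear map from $U_2$ to $\mathcal Y$, and it gives a constant $K$ such that

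$$\Big|\int_0^T\langle B(v,z),\psi\rangle_{X^*,X}\,dt\Big|\le K\|v\|_2\|z\|_{\mathcal Y}\|\psi\|_{L^\infty(0,T;X)}. \tag{3.2}$$

For $v\in U_2$ and $z\in\mathcal C$, define the linearized state $z_v=R_{\bar u}B(v,\bar y)$ and

$$q(v,z)=a\|z(T)\|_Y^2+b\|z\|_{\mathcal Y}^2+2\int_0^T\langle B(v,z),\bar\phi\rangle_{X^*,X}\,dt.$$

Then set

$$J'(\bar u)v=\int_0^T\big(\langle B(v,\bar y),\bar\phi\rangle+r\langle\bar u,v\rangle_H\big)\,dt,\qquad J''(\bar u)(v,v)=q(v,z_v)+r\|v\|_2^2. \tag{3.3}$$

These forms are continuous on $U_2$, and they are the forms (4.8) and (4.9) of [6]. For now (3.3) is a definition; Remark 3.2 justifies the notation.

**Lemma 3.1.** *Let $u\in U_\infty$, $h=u-\bar u$ and $w=y_u-\bar y$. Then*

$$w=R_uB(h,\bar y)=R_{\bar u}\big(B(h,\bar y)+B(h,w)\big), \tag{3.4}$$

$$J(u)-J(\bar u)=J'(\bar u)h+\tfrac12q(h,w)+\tfrac r2\|h\|_2^2. \tag{3.5}$$

*Proof.* Subtracting the state equations gives $\dot w=Aw+B(u,w)+B(h,\bar y)$ and $w(0)=0$. Since $B(u,w)=B(\bar u,w)+B(h,w)$, both formulas in (3.4) follow.

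Put $g=B(h,\bar y)+B(h,w)$. By (F2), (3.1) and (3.4), we have $\frac d{dt}\langle w,\bar\phi\rangle=\langle g,\bar\phi\rangle-b\langle w,\bar y-y_d\rangle$. Integration yields

$$a\langle w(T),\bar y(T)-y_d\rangle+b\int_0^T\langle w,\bar y-y_d\rangle\,dt=\int_0^T\langle g,\bar\phi\rangle\,dt.$$

Expand the squares in (1.2) with $y_u=\bar y+w$ and $u=\bar u+h$. The terms linear in $w$ form the left side above. Replacing them by the right side gives (3.5). □

We now rescale (3.5) and pass to the limit.

**Proposition 3.1.** *Let $u_n=\bar u+\varepsilon_nv_n$ be bounded in $U_\infty$, where $0<\varepsilon_n\to0$ and $v_n\rightharpoonup v$ in $U_2$. Then*

$$\frac{J(u_n)-J(\bar u)}{\varepsilon_n^2}=\frac{J'(\bar u)v_n}{\varepsilon_n}+\frac12J''(\bar u)(v,v)+\frac r2\big(\|v_n\|_2^2-\|v\|_2^2\big)+o(1). \tag{3.6}$$

*Proof.* Let $\zeta_n=(y_{u_n}-\bar y)/\varepsilon_n$ and $g_n=B(u_n-\bar u,\zeta_n)$. By (3.4),

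$$\zeta_n=R_{u_n}B(v_n,\bar y)=R_{\bar u}\big(B(v_n,\bar y)+g_n\big). \tag{3.7}$$

The first formula and Lemma 2.1(1) show that $(\zeta_n)$ is bounded in $\mathcal C$. Hence $(g_n)$ is bounded in $\mathcal Y$, by (2.1) and the boundedness of $(u_n)$ in $U_\infty$. For $\psi\in L^\infty(0,T;X)$, estimate (3.2) gives

$$\Big|\int_0^T\langle g_n,\psi\rangle\,dt\Big|\le K\varepsilon_n\|v_n\|_2\|\zeta_n\|_{\mathcal Y}\|\psi\|_{L^\infty(0,T;X)}\to0.$$

Such $\psi$ include the $X$-valued step functions, so they are dense in $\mathcal Y$. Thus $g_n\rightharpoonup0$ in $\mathcal Y$. Also $B(v_n,\bar y)\rightharpoonup B(v,\bar y)$ in $\mathcal Y$. The second formula in (3.7) and Lemma 2.1(2) therefore give $\zeta_n\to z_v$ in $\mathcal C$.

By (3.2), the last term of $q$ is a bounded bilinear form on $U_2\times\mathcal Y$. One of its arguments converges weakly and the other strongly, so

$$q(v_n,\zeta_n)\to q(v,z_v)=J''(\bar u)(v,v)-r\|v\|_2^2.$$

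Dividing (3.5), with $u=u_n$, by $\varepsilon_n^2$ now gives (3.6). □

**Remark 3.2.** For $v\in U_\infty$, the choice $v_n=v$ gives

$$J(\bar u+\varepsilon v)=J(\bar u)+\varepsilon J'(\bar u)v+\tfrac{\varepsilon^2}2J''(\bar u)(v,v)+o(\varepsilon^2)\qquad(\varepsilon\downarrow0).$$

So the forms (3.3) are indeed the first and second variations of $J$ at $\bar u$.

## 4. Optimality Conditions

As in [6], let $\mathrm{cl}_2$ denote closure in $U_2$, and define

$$S_{\bar u}=\{s(u-\bar u):s>0,\ u\in U_{\rm ad}\},$$

$$C_{\bar u}=\{v\in\mathrm{cl}_2(S_{\bar u}):J'(\bar u)v=0\},\qquad D_{\bar u}=\{v\in S_{\bar u}:J'(\bar u)v=0\}.$$

The cone $S_{\bar u}$ is convex because $U_{\rm ad}$ is. Hence $\mathrm{cl}_2(S_{\bar u})$ is weakly closed.

**4.1. Necessary conditions.** A local solution is understood here in the norm of $U_\infty$, which includes local solutions in the norm of $U_2$. The next result is not needed for the sufficient condition.

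**Theorem 4.1.** *Let $\bar u$ be a local solution satisfying Assumption 3.1. Then*

$$J'(\bar u)(u-\bar u)\ge0\qquad\text{for all }u\in U_{\rm ad}, \tag{4.1}$$

*and $J''(\bar u)(v,v)\ge0$ on $\mathrm{cl}_2(D_{\bar u})$. In particular, this inequality holds on $C_{\bar u}$ whenever $C_{\bar u}=\mathrm{cl}_2(D_{\bar u})$.*

*Proof.* For $v\in S_{\bar u}$ and small $\varepsilon>0$, the control $\bar u+\varepsilon v$ is admissible and $J(\bar u+\varepsilon v)\ge J(\bar u)$. Remark 3.2 gives $J'(\bar u)v\ge0$, and also $J''(\bar u)(v,v)\ge0$ if $J'(\bar u)v=0$. The latter inequality extends to $\mathrm{cl}_2(D_{\bar u})$ by continuity. □

**4.2. The sufficient condition.** By Remark 3.1, the following theorem contains [6, Theorem 5.3].

**Theorem 4.2.** *Let $\bar u\in U_{\rm ad}$ satisfy Assumption 3.1 and (4.1). Suppose that $J''(\bar u)(v,v)>0$ for all $v\in C_{\bar u}\setminus\{0\}$. Then there are $\delta,\rho>0$ such that*

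$$J(u)\ge J(\bar u)+\delta\|u-\bar u\|_2^2\qquad\text{for all }u\in U_{\rm ad}\text{ with }\|u-\bar u\|_2\le\rho.$$

*In particular, $\bar u$ is a strict local solution in the norm of $U_2$.*

*Proof.* Otherwise there are $u_n\in U_{\rm ad}$ with

$$0<\varepsilon_n:=\|u_n-\bar u\|_2\le\frac1n,\qquad J(u_n)-J(\bar u)<\frac{\varepsilon_n^2}{n}.$$

The directions $v_n=(u_n-\bar u)/\varepsilon_n$ are unit vectors of $U_2$ lying in $S_{\bar u}$. Along a subsequence, $v_n\rightharpoonup v\in\mathrm{cl}_2(S_{\bar u})$ with $\|v\|_2\le1$. Since $U_{\rm ad}$ is bounded in $U_\infty$, Proposition 3.1 gives

$$\frac{J'(\bar u)v_n}{\varepsilon_n}+\frac\gamma2\le o(1),\qquad\text{where }\gamma=J''(\bar u)(v,v)+r\big(1-\|v\|_2^2\big).$$

The first term is nonnegative by (4.1). It follows that $\gamma\le0$ and that $J'(\bar u)v_n=O(\varepsilon_n)$. Hence $J'(\bar u)v=0$, so $v\in C_{\bar u}$.

If $v=0$, then $\gamma=r>0$. If $v\ne0$, then $\gamma\ge J''(\bar u)(v,v)>0$. Both cases contradict $\gamma\le0$. □

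## 5. Application to a Reaction–Diffusion System

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let $Q=(0,T)\times\Omega$. The example of [6, Section 6] is

$$\dot y_1-\Delta y_1=y_2,\qquad\dot y_2-\Delta y_2=y_1+uy_2\qquad\text{in }Q, \tag{5.1}$$

with homogeneous Neumann conditions and $y_0,y_d\in L^2(\Omega)\times C(\overline\Omega)$. The cost is (1.2) with $a=0$ and $b=1$. The admissible set is $U_{\rm ad}=\{u\in L^\infty(Q):m_1\le u\le m_2\}$, for constants $m_1<m_2$.

**5.1. Abstract formulation.** Take

$$V=H^1(\Omega)^2,\quad Y=L^2(\Omega)^2,\quad X=L^2(\Omega)\times L^\infty(\Omega),\quad U=L^\infty(\Omega),\quad H=L^2(\Omega).$$

Let $Ay=(\Delta y_1+y_2,\Delta y_2+y_1)$ in the weak Neumann sense, and $B(u,y)=(0,uy_2)$. Then (2.1) holds with $\alpha=C_B=1$ and $\lambda=2$, and Assumption 3.1(2) follows from Hölder's inequality.

A function $u\in L^\infty(Q)$ need not be strongly measurable as a map into $U$. This is harmless. Our proofs use only that $u\in U_2$, that $\|u(t)\|_U$ is essentially bounded, and that $t\mapsto B(u(t),y)$ is measurable for each $y\in Y$.

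**Remark 5.1.** The third extension $B:H\times Y\to V^*$ required in [6, Assumption 5.1] does not exist here. If it did, taking $u$ and $y_2$ to be the indicator of a measurable set $E\subset\Omega$ would give

$$\Big|\int_Ew\,dx\Big|\le C|E|\,\|w\|_{H^1(\Omega)}\qquad\text{for all }w\in C_c^\infty(\Omega).$$

This would imply $\|w\|_{L^\infty(\Omega)}\le C\|w\|_{H^1(\Omega)}$, which is false for $d\ge2$. Thus [6, Theorem 5.3], as stated, does not apply to (5.1). The conclusion drawn for this system in [6, Theorem 6.4] is nevertheless correct, as we now show.

**5.2. Optimality conditions.** By (3.3), $J'(\bar u)v=\int_Q(\bar y_2\bar\phi_2+r\bar u)v\,dx\,dt$.

**Theorem 5.1.** *For the problem above, let $\bar u\in U_{\rm ad}$ satisfy (4.1). Suppose that $J''(\bar u)(v,v)>0$ for every nonzero $v\in L^2(Q)$ such that $J'(\bar u)v=0$, $v\ge0$ a.e. on $\{\bar u=m_1\}$, and $v\le0$ a.e. on $\{\bar u=m_2\}$. Then the conclusion of Theorem 4.2 holds.*

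*Proof.* Every element of $C_{\bar u}$ satisfies these sign conditions, so it remains to check Assumption 3.1(1).

Each component of $\bar y$ and $\bar\phi$ lies in $C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$. This space is contained in $L^3(Q)$, because $H^1(\Omega)\subset L^6(\Omega)$ and $\|w\|_{L^3}^2\le\|w\|_{L^2}\|w\|_{L^6}$. Hence $\bar y_2$ and $\bar\phi_2(T-\cdot)$ solve Neumann heat equations with continuous initial data and with sources in $L^3(Q)$. Up to time reversal, these sources are

$$\bar y_1+\bar u\bar y_2\qquad\text{and}\qquad\bar\phi_1+\bar u\bar\phi_2+\bar y_2-y_{d,2}.$$

The solution of such an equation belongs to $C(\overline Q)$ whenever its source lies in $L^p(Q)$ with $p>d/2+1$ [11, Theorem 5.5]. Since $3>d/2+1$, we obtain $\bar y,\bar\phi\in C([0,T];X)$, and Theorem 4.2 applies. □

## 6. Conclusion

The sufficient condition of [6] follows from the exact identity (3.5) and the weak limit in Proposition 3.1, with each hypothesis playing an explicit role. Assumption 3.1 controls the bilinear terms in the weaker norm. Boundedness of $U_{\rm ad}$ keeps the extra source term bounded, and compactness of $V\hookrightarrow Y$ turns its weak convergence into strong convergence of the state quotients. Convexity places the limit direction in $\mathrm{cl}_2(S_{\bar u})$, and $r>0$ excludes the zero direction. Unbounded control sets and infinite horizons are not covered by this argument.
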